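# Network Cournot Competition with Flow Costs and Concave Prices of Bounded Curvature in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Network Cournot Competition (NCC), a bipartite graph with $E$ edges records which firms can sell in which markets, and each firm chooses a quantity for each of its edges. Abolhassani et al. computed an equilibrium in $O(E^2\log(1/\epsilon))$ interior-point iterations, assuming monotone marginal revenue and further regularity. Hajiaghayi and Mahdavi recently obtained polynomial time for all decreasing concave polynomial prices when costs are convex polynomials of total output.

We give an almost-linear time algorithm. It applies when each market has one nonincreasing concave price function with $D|P''(D)|\le\kappa|P'(D)|$, and each firm's cost is that of a convex-cost flow in its own network. Convex costs of total output are a special case. On an instance of size $N$, the algorithm deterministically finds an $\epsilon$-equilibrium in time $\kappa N^{1+o(1)}$, up to factors polylogarithmic in $1/\epsilon$ and the numerical data. It needs neither monotone marginal revenue nor strong convexity. For polynomial prices of degree $d$, one can take $\kappa=d^2$.

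The algorithm minimizes a sequence of reweighted potential functions, each of which shrinks the error by the factor $\kappa/(\kappa+1)$ on every network. We also treat arbitrary convex costs. If curvatures are bounded and stay a constant margin below the monotonicity threshold, logarithmically many convex programs suffice.

## 1 Introduction

A producer of gas or electricity usually sells in several regions and meets different rivals in each. Its decisions are linked, because a unit sold in one region uses plants and lines that could have served another. Network Cournot Competition models this situation. Firms choose quantities, as in Cournot's duopoly of 1838, and the total quantity delivered to a market sets the price there.

With linear prices the game has a potential function [1], so finding an equilibrium is a convex minimization problem. For the usual cost functions it is a network flow problem. With nonlinear prices the potential is lost, and earlier algorithms use complementarity, variational inequalities or adjustments of marginal costs. In this paper we show that, for flow costs and concave prices of bounded curvature, the nonlinear game still reduces to polylogarithmically many minimum-cost flow computations.

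### 1.1 Example

Two firms share one market. Each has capacity $1/2$ and no production cost. Write $D=q_1+q_2$.

**Scenario 1.** Let $P(D)=10-bD$. The equilibrium minimizes $\frac b2(q_1^2+q_2^2)+\frac b2D^2-10D$ over the feasible set.

**Scenario 2.** Let $P(D)=10-D^8/8$. At $q=(1/2,0)$, the Jacobian $J$ of the negative marginal revenue satisfies $v^TJv=-D^7<0$ for $v=(-1,2)$. The monotonicity assumption of [1] therefore fails.

Guess a total supply $t$, put $b=t^7$, and minimize
$$\tfrac b2(q_1^2+q_2^2)+\tfrac b{16}D^2-10D .$$
Then replace $t$ by $(t^7D)^{1/8}$. The coefficient of $D^2$ is eight times smaller than the one obtained by linearizing the price at $t$. This choice is what gives convergence on every network.

Here, for $1\le t\le1.4$, both capacities bind and the new guess is $t^{7/8}$. The guesses approach the equilibrium supply $1$ at the asymptotic rate $7/8$. We prove that adding firms and markets never makes the rate worse.

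### 1.2 Related Work

Abolhassani, Bateni, Hajiaghayi, Mahini and Sawant [1] gave the potential for linear prices. Their main theorem treats concave prices with monotone marginal revenue and convex costs, where at least one of these two conditions holds in its strong form. The constant in their iteration bound depends on Lipschitz constants and on the modulus of that strong condition. Their sufficient condition for monotonicity is $D|P''|\le2|P'|$.

Bimpikis, Ehsani and İlkılıç [4] study the structure and uniqueness of equilibria for costs of total output. For quadratic costs of total output, Harks and Timmermans give a polynomial algorithm for firm-specific affine prices [13] and a pseudo-polynomial one for concave prices [14]. For the related routing games on parallel links, Bhaskar and Lolakapuri [3] give algorithms exponential in the number of players or links.

The closest work is by Hajiaghayi and Mahdavi [11]. A market with $h$ firms has monotone marginal revenue exactly when $D|P''|/|P'|\le2(h+1)/(h-1)$; see [12] and [11, Lemma 3.3]. For convex quadratic costs, they obtain polynomial time for the degrees within this range, using [2], and PPAD-hardness for the degrees beyond it. Hardness starts with quartic prices and four firms per market. For convex polynomial costs of total output, they obtain polynomial time at every degree by adjusting one marginal charge per firm. That result allows firm-specific prices, which we do not treat. For common prices, we improve its polynomial bound to an almost-linear one and enlarge the class of costs.

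Several of our tools have precedents.

- Murphy, Sherali and Soyster [17] solved a single-market oligopoly through a family of convex programs indexed by a guess of total output.
- Our comparison lemma follows the classical link between order preservation and $\ell_1$-nonexpansiveness [10]. Approximate fixed points of general $\ell_1$-nonexpansive maps can now be found in polynomial time [7], with a polynomial of high degree.
- The exchange argument for flows is standard in discrete convex analysis [16].
- Convex-cost flows were solved by piecewise linearization in [15], and in almost-linear time, given suitable barrier functions, in [9, Section 10].
- Section 5 uses Bregman proximal terms and the three-point identity [8].

Our contribution is the choice of convex programs and the proof that they converge at a rate independent of the network.

### 1.3 Results and techniques

Prices are nonincreasing and concave throughout. A twice differentiable price has *curvature at most $\kappa$* if $D|P''(D)|\le\kappa|P'(D)|$. A *flow cost* is the least cost of delivering the chosen quantities through the firm's own capacitated network with convex arc costs.

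Let $N$ be $E$ plus the number of arcs in these networks, and let $N=E$ for other costs. Let $U$ bound the numerical data, take $\kappa\ge1$, and put $L=\log(NU\kappa/\epsilon)$. All our statements use the standing assumptions of Section 2.

| Cost functions | Price functions | Bound | Reference |
|---|---|---|---|
| Convex | Monotone marginal revenue, with the regularity above | $O(E^2\log\frac1\epsilon)$ interior-point iterations | [1] |
| Convex polynomial of total output | Polynomial, possibly firm-specific | Polynomial time | [11] |
| Flow costs | Curvature at most $\kappa$ | Time $\kappa N^{1+o(1)}L^{O(1)}$ | Theorem 1 |
| Convex, with substitutes property | Curvature at most $\kappa$ | $O(\kappa L)$ convex programs | Theorem 2 |
| Convex | Curvature at most $\kappa$, margin $\delta$ below the threshold | $O(\kappa^5\delta^{-2}(L+\log\frac1\delta))$ convex programs | Theorem 3 |

#### Flow costs

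The following is our main result.

**Theorem 1.** *Suppose that the prices are nonincreasing and concave with curvature at most $\kappa$, and that all firms have flow costs. An $\epsilon$-equilibrium can be computed deterministically from $O(\kappa L^2)$ linear minimum-cost flow problems, each with $O(NL)$ arcs and $O(L)$-bit integer data. The total time is $\kappa N^{1+o(1)}L^{O(1)}$.*

*If also $|P_i'(0)|\ge1/U$ in every market, then the equilibrium is unique and the output is within $\ell_1$-distance $\epsilon$ of it.*

**Corollary 1.** *Suppose that the prices are nonincreasing concave polynomials and that each cost is a convex polynomial of total output, subject to a capacity. Let the degrees be at most $d$, and let all coefficients, capacities and supply bounds be rationals of at most $\ell$ bits. Then an $\epsilon$-equilibrium can be computed in $E^{1+o(1)}\operatorname{poly}(d,\ell,\log(1/\epsilon))$ bit operations.*

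The dependence on the size of the network is optimal up to the subpolynomial factor. Some restriction on costs is needed, by the PPAD-hardness result of [11].

#### Substitutes costs

The convergence proof uses only one property of flow costs. When a price-taking firm faces new prices, it does not reduce its total sales in the markets whose prices rose (Definition 2).

**Theorem 2.** *Suppose that the prices are nonincreasing and concave with curvature at most $\kappa$, and that the costs are convex with the substitutes property. An $\epsilon$-equilibrium can be computed by solving $O(\kappa L)$ convex programs to additive error $2^{-O(L)}$. Each objective is the sum of the firms' costs and of univariate convex functions of the edge quantities and market supplies.*

#### General convex costs

Strictly inside the monotone range, a second algorithm needs no structure on the costs.

**Theorem 3.** *Suppose that the costs are convex, and that market $i$ has $h_i$ firms and a nonincreasing concave price of curvature at most $\kappa_i\le\kappa$. Suppose that, for some $0<\delta\le1$,*
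$$\kappa_i\,\frac{h_i-1}{2(h_i+1)}\le1-\delta\qquad\text{for all } i.\tag{1}$$
*Put $L'=L+\log(1/\delta)$. An $\epsilon$-equilibrium can be computed by solving $O(\kappa^5\delta^{-2}L')$ convex programs of the form in Theorem 2 to additive error $2^{-O(L')}$.*

If all curvatures are at most a constant below $2$, as for quadratic prices, this is $O(L)$ programs. Under the condition $D|P''|\le2|P'|$ of [1], it is $O(h^2L)$ programs, where $h=\max_ih_i$. Theorem 3 counts convex programs rather than arithmetic operations, and it does not cover markets exactly at the threshold.

## 2 Notations

There are $m$ markets, indexed by $i$, and $n$ firms, indexed by $j$. No vertex is isolated. Firm $j$ sells $q_{ij}\ge0$ along edge $(i,j)$. We write $s_j=(q_{ij})_i$ for its strategy, $q_i=(q_{ij})_j$ for the quantities in market $i$, and $D_i=\sum_jq_{ij}$. The profit of firm $j$ is
$$\pi_j(q)=\sum_iP_i(D_i)q_{ij}-c_j(s_j).$$
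For $0<\epsilon<1$, a feasible profile is an *$\epsilon$-equilibrium* if no firm can gain more than $\epsilon$ by deviating alone. We put $c(q)=\sum_jc_j(s_j)$ and $a_+=\max(a,0)$. An unmarked norm is Euclidean.

**Assumptions.** Each $c_j$ is convex and lower semicontinuous. It is finite exactly on the firm's feasible set, a nonempty bounded set of nonnegative vectors. A given number $B_i>0$ bounds $D_i$ over all feasible profiles.

On $[0,B_i]$, the price $P_i$ is continuously differentiable, nonincreasing and concave. Thus its slope $\beta_i=-P_i'$ is nonnegative and nondecreasing. Formally, $P_i$ has *curvature at most $\kappa$* if $\beta_i(y)/y^\kappa$ is nonincreasing for $y>0$. For twice differentiable prices this agrees with Section 1.3. All prices have curvature at most a given $\kappa\ge1$.

**Definition 1.** A *flow cost* is specified by a directed graph with a source and a separate terminal for each market of the firm. Each arc $e$ has a rational capacity $u_e$ and a convex Lipschitz cost $f_e$ on $[0,u_e]$. For $s\ge0$, the value $c_j(s)$ is the least cost of a flow from the source that delivers $s_i$ to terminal $i$ for every $i$. It is $+\infty$ if there is no such flow.

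A cost of total output needs one arc from the source to a hub and free arcs from the hub to the terminals, so $N\le3E$ in that case. Flow costs also describe several plants, transport costs and line capacities.

The integer $U\ge2$ bounds every $B_i$, $|P_i(0)|$ and $\beta_i(B_i)$. For flow costs it also bounds every $u_e$ and $|f_e'|$. An arithmetic operation, or an evaluation of $P_i$, $\beta_i$ or the left derivative $f_e'$, counts as one step. Corollary 1 counts bit operations instead. Put $Z=NU\kappa/\epsilon$. The exponent in $Z^{O(1)}$ is always an absolute constant.

**Preprocessing.** Extend each $P_i$ beyond $B_i$ along its tangent. If all $\beta_i(0)\ge1/U$, put $\sigma=1/U$. Otherwise put $\sigma=\epsilon/(2EU^2)$ and replace each $P_i(D)$ by $P_i(D)-\sigma D$.

Both operations preserve every curvature bound. The second lowers each profit by an amount in $[0,\epsilon/2]$, so it suffices to find an $\epsilon/2$-equilibrium of the new game. From now on,
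$$\sigma\le\beta_i\le\Lambda:=2U\quad\text{on }[0,\infty),\qquad 1/\sigma\le Z^{O(1)}.$$

**Marginal revenue.** Put
$$M_{ij}(q)=P_i(D_i)-\beta_i(D_i)q_{ij},\qquad H_i(x)=x\beta_i(x).$$
Since $M_{ij}$ decreases in $q_{ij}$, a firm's revenue is concave in its own strategy. Hence $q$ is an equilibrium exactly when $M(q)\in\partial c(q)$. Such a point exists, by Brouwer's theorem applied to $q\mapsto\operatorname{prox}_c(q+M(q))$ on $[0,U]^E$.

We omit the market index when only one market is involved. Proofs not given in the text are in Appendix B.

**Lemma 1.** *For $0\le x\le y$ and $q,q'\ge0$:*

*(a) $y(\beta(y)-\beta(x))\le\kappa\beta(y)(y-x)$;*

*(b) $\sigma(y-x)\le H(y)-H(x)\le(\kappa+1)\beta(y)(y-x)$;*

*(c) $\|M(q)-M(q')\|_\infty\le(\kappa+2)\Lambda\|q-q'\|_1$.*

All our convex programs have the form $\Phi=\Psi+c$, where $\Psi$ is continuously differentiable on the nonnegative orthant and $\Psi-\frac\sigma2\|q\|^2$ is convex. Such a program has a unique minimizer $q$. Its *multiplier* $\mu=-\nabla\Psi(q)$ belongs to $\partial c(q)$. For $0<\eta\le1$, an *$\eta$-solution* is a feasible $\tilde q$ with $\Phi(\tilde q)\le\Phi(q)+\sigma\eta^2/(2E)$.

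**Lemma 2.** *An $\eta$-solution satisfies $\|\tilde q-q\|_1\le\eta$. At $\tilde q$, no firm can gain more than $Z^{O(1)}(\eta+\|\mu-M(q)\|_\infty)$ by deviating.*

## 3 Cournot competition and reweighted potentials

This section proves Theorem 2. We assume throughout that all costs have the following property.

**Definition 2.** A cost $c_j$ has the *substitutes property* if $\mu\in\partial c_j(s)$ and $\mu'\in\partial c_j(s')$ imply
$$\sum_{i:\ \mu_i'>\mu_i}(s_i'-s_i)\ge0 .$$

### 3.1 The potential function

By Lemma 1(b), $H_i$ is an increasing bijection of $[0,\infty)$. For a *guess* $t\in[0,U]^m$, put $b_i=\beta_i(t_i)$ and
$$\Phi_t(q)=\sum_i\left[\frac{b_i}2\|q_i\|^2-\int_0^{D_i}P_i\big(H_i^{-1}(b_iy)\big)\,dy\right]+c(q).\tag{2}$$
The integrand is nonincreasing, so $\Phi_t$ has the form required in Section 2. For linear prices, $-\Phi_t$ is the usual potential and does not depend on $t$.

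Let $q$ minimize $\Phi_t$, and let $D$ be its vector of supplies. Define the *virtual supplies* $x$ and the *gap* $r(t)$ by
$$H_i(x_i)=b_iD_i,\qquad r(t)=\|x-D\|_1 .$$
The multiplier is
$$\mu_{ij}=P_i(x_i)-b_iq_{ij}.\tag{3}$$
We have $|\beta_i(D_i)-b_i|\,q_{ij}\le|\beta_i(D_i)-b_i|\,D_i=|H_i(D_i)-H_i(x_i)|$. Lemma 1(b) therefore gives
$$\|\mu-M(q)\|_\infty\le(\kappa+2)\Lambda\,r(t).\tag{4}$$
By Lemma 2, it is enough to find a guess with a small gap.

### 3.2 Shrinking the gap

Expression (3) depends on $b_i$ and $q_i$ only through their product. A change of weight can thus be offset by rescaling all quantities in that market. This lets us compare the solutions for two guesses.

**Lemma 3.** *Let the guesses $t,t'$ give $(b,q,D,x)$ and $(b',q',D',x')$. Put $\hat D_i=b_iD_i/b_i'=H_i(x_i)/b_i'$. Then*
$$\sum_i(\hat D_i-D_i')_+\le\sum_i(\hat D_i-D_i)_+,\qquad\sum_i(D_i'-\hat D_i)_+\le\sum_i(D_i-\hat D_i)_+ .$$

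*Proof.* Put
$$\hat q_{ij}=b_iq_{ij}/b_i',\qquad d_{ij}=\hat q_{ij}-q_{ij}',\qquad\Delta_i=\sum_jd_{ij}=\hat D_i-D_i' .$$
By (3), the two multipliers satisfy
$$\mu_{ij}'-\mu_{ij}=\rho_i+b_i'd_{ij},\qquad\text{where }\rho_i=P_i(x_i')-P_i(x_i).$$
Since $H_i(x_i)-H_i(x_i')=b_i'\Delta_i$, the numbers $\rho_i$ and $\Delta_i$ have the same sign.

Let $A$ be the set of edges with $\mu_{ij}'>\mu_{ij}$. If $\Delta_i\ge0$, every edge of market $i$ outside $A$ has $d_{ij}\le0$. If $\Delta_i<0$, every edge of market $i$ in $A$ has $d_{ij}>0$. In both cases,
$$\sum_{j:\,(i,j)\in A}d_{ij}\ge(\Delta_i)_+ .$$
The substitutes property, summed over the firms, gives $\sum_A(q_{ij}'-q_{ij})\ge0$. Therefore
$$\sum_i(\Delta_i)_+\le\sum_A(\hat q_{ij}-q_{ij}')\le\sum_A(\hat q_{ij}-q_{ij})\le\sum_{i,j}(\hat q_{ij}-q_{ij})_+=\sum_i(\hat D_i-D_i)_+ .$$
The last equality holds because $\hat q_i$ is a multiple of the nonnegative vector $q_i$.

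For the second inequality, let $A$ be the set of edges with $\mu'_{ij}<\mu_{ij}$. The same two cases give $\sum_{j:(i,j)\in A}(-d_{ij})\ge(-\Delta_i)_+$. The substitutes property gives $\sum_A(q_{ij}-q'_{ij})\ge0$. Hence
$$\sum_i(-\Delta_i)_+\le\sum_A(q_{ij}-\hat q_{ij})\le\sum_i(D_i-\hat D_i)_+ .\qquad\square$$

Call a guess $t$ *high* if $x\le t$ coordinatewise. For a high guess, $D_i=x_i\beta_i(x_i)/\beta_i(t_i)\le x_i$. The guess $(U,\dots,U)$ is high because $H_i(x_i)=\beta_i(U)D_i\le H_i(U)$. Its gap is at most $mU$.

**Lemma 4.** *Let $t$ be high, and suppose that $x_i\le t_i'\le\min(t_i,x_i+\xi)$ for all $i$. Then $t'$ is high, and*
$$r(t')\le\theta\,r(t)+m\xi,\qquad\text{where }\theta=\frac\kappa{\kappa+1}.$$

*Proof.* We use the notation of Lemma 3. Since $\beta_i(x_i)\le b_i'\le b_i$, we have $D\le\hat D\le x$. The second inequality of Lemma 3 gives $D'\le\hat D$. Thus $H_i(x_i')\le H_i(x_i)$, so $x'\le x\le t'$ and $t'$ is high. The first inequality becomes
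$$\sum_i(\hat D_i-D_i')\le\sum_i(\hat D_i-D_i).\tag{5}$$

In each market, Lemma 1(b) gives
$$\beta(x)(\hat D-D')\le b'(\hat D-D')=H(x)-H(x')\le(\kappa+1)\beta(x)(x-x').$$
So $x-x'\ge(1-\theta)(\hat D-D')$, and
$$x'-D'=(x-\hat D)+(\hat D-D')-(x-x')\le(x-\hat D)+\theta(\hat D-D').$$
Summing over the markets and using (5), we obtain
$$r(t')\le\theta\,r(t)+(1-\theta)\sum_i(x_i-\hat D_i).$$
Finally, Lemma 1(a) gives $x-\hat D=x(\beta(t')-\beta(x))/\beta(t')\le\kappa\xi$ in each market, and $(1-\theta)\kappa\le1$. $\square$

### 3.3 The algorithm

Let $\eta\le1$ be a power of two.

> **Algorithm 1.** COURNOT-REWEIGHT
>
> 1. Set $t=(U,\dots,U)$.
> 2. Repeat $T=\lceil(\kappa+1)\ln(mU/\eta)\rceil$ times:
>    - Compute an $\eta$-solution of $\Phi_t$. Let $\tilde D$ be its supplies.
>    - In each market, use binary search to find the least multiple $z$ of $\eta$ in $[0,t_i]$ with $H_i(z)\ge\beta_i(t_i)(\tilde D_i+\eta)$. If there is one, set $t_i=z$.
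> 3. Return an $\eta$-solution of $\Phi_t$.

*Proof of Theorem 2.* Lemma 2 gives $|\tilde D_i-D_i|\le\eta$. The target of the binary search therefore lies in $[H_i(x_i),H_i(x_i)+2\Lambda\eta]$. By Lemma 1(b) and induction, every update satisfies the hypothesis of Lemma 4 with $\xi=(1+2\Lambda/\sigma)\eta$. The final guess has
$$r(t)\le\theta^TmU+(\kappa+1)m\xi\le Z^{O(1)}\eta .\tag{6}$$
By (4) and Lemma 2, no firm can gain more than $Z^{O(1)}\eta$ at the output. This is at most $\epsilon/2$ for a suitable $\eta=Z^{-O(1)}$, and then $T=O(\kappa L)$. $\square$

The gap also bounds the distance to equilibrium.

**Lemma 5.** *The preprocessed game has a unique equilibrium $q^*$. For every guess $t$, the minimizer $q$ of $\Phi_t$ satisfies $\|q-q^*\|_1\le(3\kappa+4)\Lambda E\,r(t)/\sigma$.*

## 4 Finding equilibrium for Cournot games with flow costs

To prove Theorem 1, we check that Algorithm 1 applies to flow costs and then solve its programs as flow problems.

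### 4.1 Convex-cost flows

**Lemma 6.** *Every flow cost has the substitutes property.*

The next lemma is a form of piecewise linearization that needs only approximate marginal costs. We include a proof so that no smoothness or barrier assumption is required.

**Lemma 7.** *Consider a network with $a$ arcs, capacities $u_e\le U$ and convex costs $f_e$ with $|f_e'|\le C$, where $C\ge1$. Let $0<\gamma\le1$. Suppose that for integers $1\le k\le u_e/\gamma$ we can evaluate integers $g_e(k)$, nondecreasing in $k$, such that*
$$|\gamma g_e(k)-f_e'(k\gamma)|\le C\gamma .$$
*Then a circulation of cost within $6a^2CU\gamma$ of the minimum can be found by solving $O(\log(aCU/\gamma))$ linear minimum-cost flow problems. Each has $O(a\log(U/\gamma))$ arcs, needs one evaluation per arc, and has integer data of absolute value $O(CU/\gamma)$.*

### 4.2 Designing an almost-linear time algorithm

*Proof of Theorem 1.* A flow cost is convex. It is lower semicontinuous because the feasible flows form a compact set. By Lemma 6, the analysis of Algorithm 1 applies. It remains to compute an $\eta$-solution of $\Phi_t$.

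Merge the sources of all firms into one root, and add a node for each market. Then add the following arcs, each of capacity $U$:

- from the terminal of firm $j$ for market $i$ to node $i$, an arc of cost $b_iz^2/2$;
- from node $i$ to the root, an arc of cost $-\int_0^zP_i(H_i^{-1}(b_iy))\,dy$.

This network has $a\le2N$ arcs. A circulation in it is a choice of one feasible flow for each firm. Its cost is at least $\Phi_t(q)$ for the profile $q$ that it delivers, with equality when every firm routes optimally. A circulation within $\sigma\eta^2/(2E)$ of optimal therefore delivers an $\eta$-solution.

Since $b_i\le\beta_i(U)$, we have $H_i^{-1}(b_iy)\le U$ for $y\le U$. Hence all marginal costs are bounded by $C=3U^2$.

On the firms' arcs and the quadratic arcs, take $g_e(k)=\lfloor f_e'(k\gamma)/\gamma\rfloor$. On the arc from market $i$ to the root, use binary search to find the largest multiple $z$ of $\gamma$ with $H_i(z)\le b_ik\gamma$, and take $g_e(k)=\lfloor-P_i(z)/\gamma\rfloor$. These values are nondecreasing in $k$, and their error is at most $(\Lambda+1)\gamma\le C\gamma$.

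Apply Lemma 7 with a power of two $\gamma=Z^{-O(1)}$ such that $6a^2CU\gamma\le\sigma\eta^2/(2E)$. Each of the $O(\kappa L)$ programs takes $O(L)$ linear flow problems with $O(NL)$ arcs and $O(L)$-bit data. Building one takes $NL^{O(1)}$ steps. By Theorem 4 in Appendix A, solving it takes $N^{1+o(1)}L^{O(1)}$ steps. This proves the time bound.

If all $\beta_i(0)\ge1/U$, preprocessing changes no profit. By Lemma 5, (6) and Lemma 2, the output is within $\ell_1$-distance $Z^{O(1)}\eta$ of the unique equilibrium. This is at most $\epsilon$ for a suitable $\eta=Z^{-O(1)}$. $\square$

The flow solver is used as a black box. Any faster solver, such as the near-linear one announced in [18], can take its place.

### 4.3 Price functions of bounded curvature

**Lemma 8.** *A polynomial of degree $d\ge1$ that is nonincreasing and concave on $[0,B]$ has curvature at most $(d-1)^2$ there.*

*Proof.* Markov's inequality [5] states that a polynomial $p$ of degree at most $k$ satisfies $\max_{[0,y]}|p'|\le(2k^2/y)\max_{[0,y]}|p|$. Apply it to $p=\beta-\beta(y)/2$. On $[0,y]$ we have $0\le\beta\le\beta(y)$, so $|p|\le\beta(y)/2$. Hence $y\beta'(y)\le(d-1)^2\beta(y)$. $\square$

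*Proof of Corollary 1.* Here $N\le3E$, and we can take $\kappa=d^2$ and $\log U=O(d\ell)$. Every evaluation is at a point with $O(L)$ bits or at some $B_i$. Each step of Theorem 1 therefore takes $\operatorname{poly}(d,\ell,L)$ bit operations. Powers of $\log E$ are absorbed in $E^{o(1)}$. $\square$

## 5 Algorithm for general convex costs

We now drop the substitutes property and assume (1). In this section $Z=EU\kappa/(\delta\epsilon)$.

### 5.1 A proximal algorithm

We again freeze the slopes at a guess. This time we also penalize supplies that move away from the guess. Define
$$G_i(y,t)=\int_t^y\big(P_i(t)-P_i(z)\big)\,dz=\int_t^y\beta_i(z)(y-z)\,dz .$$
Put $K=12\kappa^5/\delta$ and
$$\Theta_t(q)=\sum_i\left[\frac{\beta_i(t_i)}2\|q_i\|^2-\int_0^{D_i}P_i(z)\,dz+K\,G_i(D_i,t_i)\right]+c(q).$$
This program has the form required in Section 2. Its multiplier is
$$\mu_{ij}=M_{ij}(q)+\big(\beta_i(D_i)-\beta_i(t_i)\big)q_{ij}-K\big(P_i(t_i)-P_i(D_i)\big).\tag{7}$$

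> **Algorithm 2.** COURNOT-PROXIMAL
>
> 1. Set $t=(U,\dots,U)$.
> 2. Repeat $\lceil(1+K/\delta)\ln(m\Lambda U^2/\eta)\rceil$ times: compute an $\eta$-solution of $\Theta_t$, and replace $t$ by its vector of supplies.
> 3. Return an $\eta$-solution of $\Theta_t$.

### 5.2 Proof of correctness

Write $\bar\beta(y,t)=\int_0^1\beta(t+s(y-t))\,ds$ for the average slope between $t$ and $y$. The first lemma is a quantitative form of the monotonicity criterion in [11, 12].

**Lemma 9.** *Let $q,q^*\ge0$ have supplies $y,y^*$ in market $i$, and put $v=q_i-q_i^*$. Under (1),*
$$\sum_j\big(M_{ij}(q)-M_{ij}(q^*)\big)v_j\le-\delta\,\bar\beta_i(y,y^*)\big(\|v\|^2+(y-y^*)^2\big).$$

**Lemma 10.** *For $y,t\ge0$ and $w=\max(y,t)$,*
$$\bar\beta(y,t)\ge\frac{\beta(w)}{2\kappa},\qquad\frac{\beta(w)(y-t)^2}{6\kappa^2}\le G(y,t)\le\bar\beta(y,t)(y-t)^2 .$$

Fix an equilibrium $q^*$ with supplies $D^*$, and put $V(t)=\sum_iG_i(D_i^*,t_i)$.

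**Lemma 11.** *If the minimizer $q$ of $\Theta_t$ has supplies $D$, then $V(D)\le\frac K{K+\delta}V(t)$.*

*Proof.* Fix a market. Write $y=D_i$, $y^*=D_i^*$, $v=q_i-q_i^*$ and $\bar\beta=\bar\beta(y,y^*)$. Put $w=\max(y,t)$ and $w^*=\max(y,y^*)$. Freezing the slope causes the error
$$e_i=(\beta(y)-\beta(t))\langle q_i,v\rangle .$$
Since $\|q_i\|\le y\le w$, Lemma 1(a) gives $|e_i|\le\kappa\beta(w)|y-t|\,\|v\|$. Recall that $\theta=\kappa/(\kappa+1)$.

*Case 1: $w^*\ge\theta w$.* The curvature bound gives $\beta(w^*)\ge\theta^\kappa\beta(w)\ge\beta(w)/3$. By Lemma 10, $\bar\beta\ge\beta(w)/(6\kappa)$. The inequality of arithmetic and geometric means now gives
$$|e_i|\le\delta\bar\beta\|v\|^2+\frac{\kappa^2\beta(w)^2(y-t)^2}{4\delta\bar\beta}\le\delta\bar\beta\|v\|^2+\frac{3\kappa^3}{2\delta}\beta(w)(y-t)^2 .$$

*Case 2: $w^*<\theta w$.* Then $w=t$ and $t-y>t/(\kappa+1)$. Hence $\|v\|\le y+y^*\le2\theta t\le2\kappa(t-y)$, which gives $|e_i|\le2\kappa^2\beta(w)(y-t)^2$.

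In both cases, Lemma 10 and the choice of $K$ yield
$$|e_i|\le\delta\bar\beta\|v\|^2+K\,G(y,t).\tag{8}$$
The definition of $G$ gives the three-point identity
$$(P(t)-P(y))(y-y^*)=G(y^*,y)+G(y,t)-G(y^*,t).$$
Combining this identity with (7), (8) and Lemma 9, we obtain
$$\sum_j\big(\mu_{ij}-M_{ij}(q^*)\big)v_j\le-\delta\bar\beta\,(y-y^*)^2-K\,G(y^*,y)+K\,G(y^*,t).$$
By Lemma 10, the right side is at most $K\,G(y^*,t)-(K+\delta)G(y^*,y)$.

Now sum over the markets. The left side becomes $\langle\mu-M(q^*),q-q^*\rangle$. This is nonnegative, because $\mu\in\partial c(q)$ and $M(q^*)\in\partial c(q^*)$. Hence $(K+\delta)V(D)\le KV(t)$. $\square$

*Proof of Theorem 3.* On $[0,U]$, the function $G_i(D_i^*,\cdot)$ is $\Lambda U$-Lipschitz. By Lemmas 2 and 11, each update $t\to t'$ satisfies
$$V(t')\le\frac K{K+\delta}V(t)+\Lambda U\eta .$$
Initially $V(t)\le m\Lambda U^2$. The final guess $t$, and the exact supplies $D$ of its program, therefore satisfy $V(D)\le V(t)\le Z^{O(1)}\eta$.

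Since $V(z)\ge\frac\sigma2\|z-D^*\|^2$, it follows that $\|t-D\|_\infty\le Z^{O(1)}\sqrt\eta$. By (7) and Lemma 1(a),
$$\|\mu-M(q)\|_\infty\le(\kappa+K)\Lambda\|t-D\|_\infty\le Z^{O(1)}\sqrt\eta .$$
By Lemma 2, the output is an $\epsilon/2$-equilibrium for a suitable $\eta=Z^{-O(1)}$. The number of programs is then $O(\kappa^5\delta^{-2}\log Z)$. $\square$

## A The minimum-cost flow theorem

**Theorem 4** ([6, Theorem 1.1]). *Consider a graph with $a$ arcs, integer demands and capacities of absolute value at most $U_0$, and integer costs of absolute value at most $C_0$. An exact minimum-cost flow can be computed deterministically in time $a^{1+o(1)}\log U_0\log C_0$.*

As usual for integer data, the optimal flow is taken to be integral.

## B Missing proofs

### B.1 Missing proofs of Section 2

*Proof of Lemma 1.* (a) The case $y=0$ is trivial. Otherwise $\beta(x)\ge(x/y)^\kappa\beta(y)$, and $1-z^\kappa\le\kappa(1-z)$ on $[0,1]$.

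(b) Write $H(y)-H(x)=(y-x)\beta(y)+x(\beta(y)-\beta(x))$ and apply (a).

(c) Assume without loss of generality that $D_i\le D_i'$. Then
$$|M_{ij}(q)-M_{ij}(q')|\le\Lambda(D_i'-D_i)+\Lambda|q_{ij}'-q_{ij}|+(\beta_i(D_i')-\beta_i(D_i))q_{ij}.$$
Since $q_{ij}\le D_i'$, part (a) bounds the last term by $\kappa\Lambda(D_i'-D_i)$. $\square$

*Proof of Lemma 2.* Write $\mu_j=(\mu_{ij})_i$, and put
$$\lambda_j=c_j(\tilde s_j)-c_j(s_j)-\langle\mu_j,\tilde s_j-s_j\rangle\ge0 .$$
Strong convexity of $\Psi$ gives $\Phi(\tilde q)-\Phi(q)\ge\frac\sigma2\|\tilde q-q\|^2+\sum_j\lambda_j$. Hence $\|\tilde q-q\|_1\le\sqrt E\,\|\tilde q-q\|\le\eta$, and each $\lambda_j\le\eta$.

Suppose that firm $j$ deviates from $\tilde s_j$ to $z$. By concavity, its revenue rises by at most $\sum_iM_{ij}(\tilde q)(z_i-\tilde q_{ij})$. Since $\mu_j\in\partial c_j(s_j)$, its cost rises by at least $\langle\mu_j,z-\tilde s_j\rangle-\lambda_j$. Its gain is therefore at most $\lambda_j+EU\|M(\tilde q)-\mu\|_\infty$. Lemma 1(c) completes the proof. $\square$

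### B.2 Missing proof of Section 3

*Proof of Lemma 5.* Let $q^*$ be any equilibrium, with supplies $D^*$. At $q^*$, the smooth part of $\Phi_{D^*}$ has gradient $-M(q^*)$. So $q^*$ minimizes $\Phi_{D^*}$, and $r(D^*)=0$.

Apply Lemma 3 with $t'=D^*$ and add its two inequalities. This gives
$$\|\hat D-D^*\|_1\le\|\hat D-D\|_1\le\|\hat D-x\|_1+r(t).$$
Here $\hat D_i=x_i\beta_i(x_i)/\beta_i(D_i^*)$, so $x_i$ lies between $D_i^*$ and $\hat D_i$. The left side thus equals $\|\hat D-x\|_1+\|x-D^*\|_1$. It follows that $\|x-D^*\|_1\le r(t)$ and $\|D-D^*\|_1\le2r(t)$.

Next write $\mu_{ij}-M_{ij}(q^*)=\nu_{ij}-\beta_i(D_i^*)(q_{ij}-q_{ij}^*)$, where
$$\nu_{ij}=\mu_{ij}-M_{ij}(q)+P_i(D_i)-P_i(D_i^*)-(\beta_i(D_i)-\beta_i(D_i^*))q_{ij}.$$
By (4) and Lemma 1(a), $\|\nu\|_\infty\le(3\kappa+4)\Lambda r(t)$. Convexity of $c$ gives $\langle\mu-M(q^*),q-q^*\rangle\ge0$, so
$$\frac\sigma E\|q-q^*\|_1^2\le\sigma\|q-q^*\|^2\le\|\nu\|_\infty\|q-q^*\|_1 .$$
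This proves the bound. If $t$ is the supply vector of a second equilibrium, then $q$ is that equilibrium and $r(t)=0$. Hence the equilibrium is unique. $\square$

### B.3 Missing proofs of Section 4

*Proof of Lemma 6.* Add a return arc from each terminal to the source, so that feasible flows become circulations. For a circulation $z$, let $s(z)$ be its vector of values on the return arcs, and let $f(z)=\sum_ef_e(z_e)$ be its cost on the original arcs.

Let $z,z'$ be cheapest circulations delivering $s,s'$. The subgradient conditions say that $z$ minimizes $f-\langle\mu,s(\cdot)\rangle$ and that $z'$ minimizes $f-\langle\mu',s(\cdot)\rangle$.

Let $A=\{i:\mu_i'>\mu_i\}$, and suppose that $\sum_A(s_i'-s_i)<0$. Decompose $z'-z$ into weighted simple cycles, each of which agrees in sign with $z'-z$ on every arc it uses. One of these cycles, $w$, has $\sum_As(w)_i<0$.

All return arcs enter the source. A simple cycle therefore uses at most two of them, and if it uses two, it traverses them in opposite directions. So $w$ lowers one delivery in $A$, and it either changes no other delivery or raises one outside $A$ by the same amount. In both cases $\langle\mu-\mu',s(w)\rangle>0$.

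On each arc, $z+w$ and $z'-w$ lie between $z$ and $z'$. They are thus feasible, and convexity gives
$$f(z+w)+f(z'-w)\le f(z)+f(z').$$
However, optimality of $z$ and $z'$ gives
$$f(z+w)+f(z'-w)-f(z)-f(z')\ge\langle\mu-\mu',s(w)\rangle>0 ,$$
a contradiction. $\square$

*Proof of Lemma 7.* We first discretize the problem. Round each capacity down to a multiple of $\gamma$. Decompose an optimal circulation into directed cycles, and for each overloaded arc remove weight at most $\gamma$ from the cycles through it. This restores feasibility and changes each arc flow by at most $a\gamma$. So the optimum rises by at most $a^2C\gamma$.

Next replace $f_e$ by the convex piecewise linear function that has the same value at $0$ and has slope $\gamma g_e(k)$ on $[(k-1)\gamma,k\gamma]$. The total variation of $f_e'$ is at most $2C$, so the two functions differ by at most $2C\gamma+CU\gamma$. A circulation within $\gamma^2$ of the new optimum is therefore within
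$$a^2C\gamma+2a(2+U)C\gamma+\gamma^2\le6a^2CU\gamma$$
of the original optimum.

Now measure flow in units of $\gamma$ and cost in units of $\gamma^2$. The capacities become integers $n_e$, and the cost $F_e$ has the integer slope $g_e(k)$ on $[k-1,k]$. We need a circulation within $1$ of optimal.

Given an integral feasible circulation $z$, put $\varphi_e(w)=F_e(z_e+w)-F_e(z_e)$ on $[-z_e,n_e-z_e]$. Cut this interval at $0,\pm1,\pm2,\pm4,\dots$. Define a piecewise linear function $\psi_e$ with $\psi_e(0)=0$ as follows:

- on each positive piece, use the largest slope of $\varphi_e$ on that piece;
- on each negative piece, use the smallest slope of $\varphi_e$ on that piece.

Then $\psi_e$ is convex and $\psi_e\ge\varphi_e$. For almost every $u>0$ in the domain, $\psi_e'(u/2)\le\varphi_e'(u)$. Indeed, either $u/2$ lies in $(0,1)$, where the two functions coincide, or $u$ lies to the right of the piece containing $u/2$. Symmetrically, $\psi_e'(u/2)\ge\varphi_e'(u)$ for almost every $u<0$. Integrating gives
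$$\psi_e(w/2)\le\varphi_e(w)/2\qquad\text{throughout the domain.}$$

Minimizing $\sum_e\psi_e(w_e)$ over signed circulations $w$ in these domains is a linear minimum-cost flow problem with integer data. It has one forward or reversed arc for each piece. Let $w$ be an integral optimum, and let $z+w^*$ be optimal for $F$. Since $w^*/2$ is feasible,
$$\sum_e\varphi_e(w_e)\le\sum_e\psi_e(w_e)\le\sum_e\psi_e(w_e^*/2)\le\frac12\sum_e\varphi_e(w_e^*).$$
Replacing $z$ by $z+w$ thus at least halves the excess cost. At $z=0$ the excess is at most $2aCU/\gamma^2$, so $O(\log(aCU/\gamma))$ rounds suffice. $\square$

### B.4 Missing proofs of Section 5

*Proof of Lemma 9.* Put $Y=y-y^*=\sum_jv_j$ and $S=\|v\|^2+Y^2$. If $Y=0$, the left side equals $-\beta(y)S$ and the claim follows. Assume that $Y\ne0$.

By Lemma 1(a), $\beta$ is locally Lipschitz on $(0,\infty)$. It is also continuous and monotone on $[0,\infty)$, and hence absolutely continuous on bounded intervals. The curvature bound gives $0\le D\beta'(D)\le\kappa_i\beta(D)$ almost everywhere.

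Consider the point $p=q_i^*+sv$, with total $D$. For almost every $s\in[0,1]$, the derivative of $-\sum_jM_{ij}v_j$ with respect to $s$ is
$$\beta(D)S+\beta'(D)\sum_jp_jYv_j .\tag{9}$$
Suppose that $g=-Yv_j>0$ for some $j$, which forces $h_i\ge2$. The other coordinates of $v$ sum to $Y-v_j$, and $(Y-v_j)^2\ge4g$. By the Cauchy–Schwarz inequality,
$$S\ge v_j^2+Y^2+\frac{(Y-v_j)^2}{h_i-1}\ge2g+\frac{4g}{h_i-1}=\frac{2(h_i+1)}{h_i-1}\,g .$$
Thus every $j$ satisfies $Yv_j\ge-\frac{h_i-1}{2(h_i+1)}S$. By (1), expression (9) is at least $\delta\beta(D)S$. Integrating over $s\in[0,1]$ proves the lemma. $\square$

*Proof of Lemma 10.* A change of variable gives
$$G(y,t)=(y-t)^2\int_0^1(1-s)\,\beta(t+s(y-t))\,ds ,$$
which proves the upper bound.

The point $t+s(y-t)$ is at least $sw$ if $y\ge t$, and at least $(1-s)w$ otherwise. By the curvature bound, the slope there is at least $s^\kappa\beta(w)$ or $(1-s)^\kappa\beta(w)$, respectively. Integrating gives
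$$\bar\beta(y,t)\ge\frac{\beta(w)}{\kappa+1},\qquad G(y,t)\ge\frac{\beta(w)(y-t)^2}{(\kappa+1)(\kappa+2)} .$$
Since $\kappa\ge1$, we have $\kappa+1\le2\kappa$ and $(\kappa+1)(\kappa+2)\le6\kappa^2$. $\square$
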